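\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\R{{\mathbb R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\esum}{+_{\rm e}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\bf\sc Maximality of the Extended Sum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
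\end{center}

\medbreak\noindent
\textbf{Abstract.}
We characterize the maximal monotone operators on a reflexive Banach space
for which the extended sum requires no qualification condition.
Call a point regular for an operator if the extended sum of the operator with the normal cone
of every triangle having this point as a vertex is maximal.
We prove that any finite family of operators with a common regular point has a maximal
monotone extended sum, for which the point is again regular.
This applies to arbitrary combinations of subdifferentials, saddle operators
and Leray-Lions operators.
For a linear operator, regularity at the origin is equivalent to the sector condition.
For operators on a polytope, we find the exact rate of blow-up at the boundary
which guarantees regularity.

\medbreak\noindent
\textbf{Keywords:} maximal monotone operator, $\eps$-enlargement, extended sum,
qualification condition, sectorial form, variational inequality.

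\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 47H05, 47J20, 49J52, 47A07.

\section{Introduction}

Let $X$ be a reflexive real Banach space and let $A,B:X\tos X^*$ be two maximal monotone
operators. Both the existence theory and the algorithms for the inclusion
\[
0\in Ax+Bx
\]
depend on the maximality of the sum. Rockafellar \cite{Roc70} proved that $A+B$ is maximal
when the domain of $A$ meets the interior of the domain of $B$
(reflexivity cannot be omitted, as was recently shown in \cite{Yan26,Bot26}).
When no qualification condition of this kind holds, $A+B$ may be much too small, or even empty.

For subdifferentials, this defect can be fully repaired.
Building on a formula of Hiriart-Urruty and Phelps \cite{HP93},
Revalski and Th\'era \cite{RT99,RT02} defined the \textit{extended sum} $A\esum B$
from the $\eps$-enlargements of $A$ and $B$, and showed that
\begin{equation}\label{RT}
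\partial f\esum\partial g=\partial(f+g)
\end{equation}
for all proper lower semicontinuous convex functions $f,g$ which are finite at a common point.
The extended sum is always monotone (Garc\'{\i}a-Lassonde-Revalski \cite{GLR06}).
It is contained in the variational sum of Attouch-Baillon-Th\'era \cite{ABT94}
(Garc\'{\i}a \cite{Gar09}).
Lassonde and Nagesseur \cite{LN13} devised a forward-backward algorithm for computing its zeros,
under the standing assumption that it is maximal.

When does this assumption hold? To our knowledge, the general results available so far cover
two situations: either both operators are subdifferentials, or the operator
$x\mapsto\overline{Ax+Bx}$ is already maximal. They say nothing about unqualified problems
with a non-potential term, such as variational inequalities, games or
nonsymmetric elliptic equations. Some restriction is needed there:
for every $n$, an $n$-cyclically monotone operator in the plane may have a non-maximal
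extended sum with the normal cone of a line through its domain (Example \ref{excyclic}).

In this paper we find the largest class of operators to which the qualification-free
calculus of subdifferentials extends. Say that a point $a$ is \textit{regular} for $A$ if
$A\esum N_S$ is maximal for every triangle $S$ with vertex $a$, where $N_S$ is the normal cone
operator of $S$. This two-dimensional condition involves $A$ alone, and it is plainly necessary if
$A$ is to be added to the subdifferential of every convex function finite at $a$.
We prove that it is also sufficient, and that it allows much more:
\textit{the extended sum of finitely many operators with a common regular point is maximal
monotone, is regular at this point, and is associative} (Theorem \ref{main}).

We then make the condition explicit. It holds for subdifferentials, for operators generated by
monotone bifunctions and for Leray-Lions operators (Proposition \ref{classes}).
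For a linear operator, it is equivalent to the sector condition (Theorem \ref{linear}), so
formula (\ref{RT}) and the form sum of Kato \cite{Kat66} are instances of a single sum rule.
When the closure of $\D(A)$ is a polytope, all its points are regular if and only if
they belong to $\bigcap_{\eps>0}\D(A^\eps)$, the set appearing in the domain assumption of
\cite{LN13} (Theorem \ref{polytope}). A bound $\omega(t)$ on the size of the operator at distance
$t$ from the boundary guarantees this if and only if
\begin{equation}\label{dini}
\int_0^1\sqrt{\omega(t)/t}\;dt<\infty
\end{equation}
(Theorem \ref{growth}). Finally, triangles cannot be replaced by segments (Example \ref{excone}).

The proof of the main theorem combines the duality argument of
Simons-Z\u{a}linescu \cite{SZ04} with Minty's device of testing a weak solution
along segments. The degenerate cases are treated in the spirit of the facial reduction of
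Borwein-Wolkowicz \cite{BW81}. The closest precedent for Theorem \ref{linear} is the theorem of
Matolcsi \cite{Mat03}, which characterizes closed sectorial forms by the convergence of
Trotter's product formula with all orthogonal projections.

\section{Tools}

Operators $A:X\tos X^*$ are identified with their graphs, and $\D(A)$ is the domain of $A$.
For $Q\subset X^*$ and $d\in X$, we write $\sigma(Q,d):=\sup_{u\in Q}\la u,d\ra$.
By reflexivity, $\sigma(Q,\cdot)$ determines the norm closure of a convex set $Q$.

Let $g$ be a proper lower semicontinuous (lsc) convex function, $x\in\dom g$ and $\eps>0$.
The $\eps$-subdifferential
$\partial_\eps g(x):=\{u:\la u,y-x\ra\le g(y)-g(x)+\eps,\ \forall y\}$ is nonempty, and
\begin{equation}\label{support}
\sigma(\partial_\eps g(x),d)=\inf_{t>0}\frac{g(x+td)-g(x)+\eps}{t},
\end{equation}
see \cite[Section 2.4]{Zal02}. Since difference quotients increase with $t$,
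this yields the following half of the formula of \cite{HP93}, for any finite number of
such functions:
\begin{equation}\label{HP}
\partial(g_1+\dots+g_m)(x)\subset
\overline{\partial_\eps g_1(x)+\dots+\partial_\eps g_m(x)},\quad\forall\eps>0.
\end{equation}

For $\eps\ge0$, the \textit{$\eps$-enlargement} of a monotone operator $A$ is given by
\[
A^\eps x:=\{u\in X^*:\la v-u,y-x\ra\ge-\eps,\ \forall(y,v)\in A\}.
\]
These sets are convex and increase with $\eps$. One has $u\in A^\eps x$ if and only if
$F_A(x,u)\le\la u,x\ra+\eps$, where
$F_A(x,u):=\sup_{(y,v)\in A}\,(\la v,x\ra+\la u,y\ra-\la v,y\ra)$
is the Fitzpatrick function \cite{Fit88}. This function is convex.
If $A$ is maximal, then $F_A(x,u)\ge\la u,x\ra$ everywhere, and the inequality of
Burachik-Svaiter \cite{BS99} holds:
\begin{equation}\label{BS}
\la v-u,y-x\ra\ge-(\sqrt\eps+\sqrt\eta)^2,\quad
\forall(x,u)\in A^\eps,\ (y,v)\in A^\eta.
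\end{equation}

The \textit{extended sum} $T$ of maximal monotone operators $A_1,\dots,A_m$ is defined by
\[
Tx:=\bigcap_{\eps>0}\overline{E^\eps x},\quad\mbox{where }
E^\eps x:=A_1^\eps x+\dots+A_m^\eps x.
\]
For $m=2$ it is written $A_1\esum A_2$. It contains the usual sum.
Adding up the inequalities (\ref{BS}) for the $A_i$, passing to closures and letting the
parameters tend to $0$, we see that $T$ is monotone and that
\begin{equation}\label{ET}
E^\eps\subset T^{m\eps}.
\end{equation}

Let $S$ be a nonempty closed convex set with indicator $\delta_S$, and let $N_S=\partial\delta_S$.
Then $N_S^\eps x=\partial_\eps\delta_S(x)$ for $x\in S$, and $N_S^\eps x$ is empty otherwise.
For $A$ maximal monotone, we call
\[
A_S:=A\esum N_S
\]
the \textit{trace} of $A$ on $S$. It is monotone and its domain lies in $S$.
The definitions and (\ref{ET}) give, for $x,y\in S$ and $\eps>0$,
\begin{equation}\label{trace}
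\sigma(A_Sx,y-x)\le\sigma(A^\eps x,y-x)
\qquad\mbox{and}\qquad A^\eps x\subset(A_S)^{2\eps}x.
\end{equation}
Moreover, $A_Sx\subset A_{S'}x$ whenever $S'$ is closed convex and $x\in S'\subset S$.

\ps
By a \textit{monotone bifunction} on a nonempty closed convex set $C$ we mean a function
$K:C\times C\to\R$ such that $K(x,x)=0$, $K(x,y)+K(y,x)\le0$, $K(x,\cdot)$ is convex and lsc,
and $K(\cdot,y)$ is upper semicontinuous on segments. We set $K(x,\cdot)=+\infty$ outside $C$.
The operator \textit{generated} by $K$ is $x\mapsto\partial K(x,\cdot)(x)$, $x\in C$.
The next proposition collects the finite dimensional facts that we use.

\begin{proposition}\label{finite}
Let $P\subset X$ be a finite dimensional affine subspace, and let $B,B_1,\dots,B_m$ be maximal
monotone operators with domains in $P$.

{\rm (a)} $Bx+(P-P)^\perp=Bx$ for all $x$. The set $\overline{\D(B)}$ is convex and contains
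$\D(B^\eps)$.

{\rm (b)} If the relative interiors of the sets $\overline{\D(B_i)}$ have a common point, then
$B_1+\dots+B_m$ is maximal monotone.

{\rm (c)} A monotone bifunction on a subset of $P$ generates a maximal monotone operator.
\end{proposition}

The first assertion of (a) follows from maximality, and reduces the others to the case where
$X=P$ is Euclidean. For the convexity and for (b), see
\cite[Theorem 12.41 and Corollary 12.44]{RW98}.
If $u\in B^\eps x$, then $y=(I+\lambda B)^{-1}(x+\lambda u)\in\D(B)$ satisfies
$\|y-x\|^2\le\lambda\eps$ for all $\lambda>0$, which completes (a).
Assertion (c) follows from Minty's theorem \cite{Min62} and the existence theorem of
Blum-Oettli \cite{BO94}; see also \cite[Lemma 2.12]{CH05}.

\ps
We say that $(x,w)\in X\times X^*$ is a \textit{Minty pair} for $A_1,\dots,A_m$ if
\begin{equation}\label{minty}
\la u_1+\dots+u_m-w,y-x\ra\ge-(\eps_1+\dots+\eps_m)
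\quad\mbox{whenever }\eps_i\ge0,\ u_i\in A_i^{\eps_i}y.
\end{equation}
The following criterion is obtained by the method of \cite{SZ04}.

\begin{proposition}\label{criterion}
Let $A_1,\dots,A_m$ be maximal monotone with $E^1\ne\emptyset$.
If every Minty pair belongs to the extended sum $T$, then $T$ is maximal monotone.
\end{proposition}

\proof
Consider a pair which is monotonically related to $T$. After translating the operators,
we may assume that it is $(0,0)$. The function
\[
h(y,u):=\inf\Big\{\sum_iF_{A_i}(y,u_i):\sum_iu_i=u\Big\}
\]
is convex, finite somewhere, and satisfies $h(y,u)\ge\la u,y\ra$. Hence $h+q\ge0$, where
$q(y,u):=\frac12\|y\|^2+\frac12\|u\|^2$. Since $q$ is continuous and $X$ is reflexive,
Fenchel's duality theorem provides $(x,w)\in X\times X^*$ such that
$\la w,y\ra+\la u,x\ra-h(y,u)\le-q(x,w)$ for all $(y,u)$.
For $u_i\in A_i^{\eps_i}y$ and $u=\sum u_i$, we have $h(y,u)\le\la u,y\ra+\sum\eps_i$, so
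\[
\la u-w,y-x\ra\ge r-\sum_i\eps_i,\quad\mbox{where } r:=q(x,w)+\la w,x\ra\ge0.
\]
Thus $(x,w)$ is a Minty pair, and so belongs to $T$. We may then take $y=x$ with arbitrarily small
$\eps_i$, which gives $r=0$. As $(0,0)$ is monotonically related to $T$, we have $\la w,x\ra\ge0$.
Therefore $q(x,w)=0$, and $(0,0)=(x,w)\in T$.
\cqfd

\section{Maximality of the extended sum}

A \textit{triangle with vertex $a$} is a set $\conv\{a,b,c\}$ with $b,c\in X$.
It may degenerate to a segment or to $\{a\}$. The point $a$ is \textit{regular} for a maximal
monotone operator $A$ if the trace $A_S$ is maximal monotone for every such triangle $S$.
The choice $S=\{a\}$ shows that, in this case, $A^\eps a\ne\emptyset$ for all $\eps>0$.
A regular point need not belong to $\D(A)$: by (\ref{RT}), every point of $\dom f$ is regular for
$\partial f$.

\ps
We can now state the sum theorem.

\begin{theorem}\label{main}
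Let $A_1,\dots,A_m:X\tos X^*$ be maximal monotone operators with a common regular point $a$,
and let $T$ be their extended sum. Then:

{\rm (i)} $T$ is maximal monotone,

{\rm (ii)} $T=A_1\esum\dots\esum A_m$, in any order and with any bracketing,

{\rm (iii)} $a$ is regular for $T$.
\end{theorem}

\proof
(i) We apply Proposition \ref{criterion}. Let $(x,w)$ be a Minty pair.
To obtain $w\in Tx$, it is enough to show that the sets $A_i^\eps x$, $\eps>0$, are nonempty
and that, for every $d\ne0$,
\begin{equation}\label{goal}
\la w,d\ra\le\sum_i\sigma(A_i^\eps x,d),\quad\forall\eps>0.
\end{equation}

Let $S$ be a triangle with vertex $a$ which contains $x$. Put $B_i:=(A_i)_S$ and
$\Omega_i:=\overline{\D(B_i)}$. The operators $B_i$ are maximal monotone. By (\ref{trace}) and
Proposition \ref{finite}(a), $\Omega_i$ is a convex subset of $S$ and
\begin{equation}\label{contains}
S\cap\D(A_i^\eps)\subset\Omega_i;
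\end{equation}
in particular, $a\in\Omega_i$. Call $S$ \textit{qualified} if the relative interiors of the
$\Omega_i$ have a common point. We make two observations.

\ps
\textit{If $S$ is qualified, then all the sets $B_ix$ and $A_i^\eps x$ are nonempty, and
{\rm(\ref{goal})} holds for $d\in S-x$.}
Indeed, let $w_i\in B_iy$ for $i=1,\dots,m$. Choose $u_i\in A_i^\eps y$ and $\nu_i\in N_S^\eps y$
with $\|u_i+\nu_i-w_i\|\le\eps$. Since $x\in S$, we have $\la\nu_i,y-x\ra\ge-\eps$,
so (\ref{minty}) gives
\[
\Big\la\sum_iw_i-w,y-x\Big\ra\ge-m\eps(2+\|y-x\|).
\]
Letting $\eps\to0$, we see that $(x,w)$ is monotonically related to $B_1+\dots+B_m$.
This operator is maximal by Proposition \ref{finite}(b). Hence $w\in B_1x+\dots+B_mx$, and the
observation follows from (\ref{trace}).

\ps
\textit{If a segment $S=[a,b]$, $b\ne a$, is not qualified, then there is $j$ such that
$\sigma(A_j^\eps a,b-a)=+\infty$ for all $\eps>0$.}
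Indeed, the $\Omega_i$ are subsegments of $S$ starting at $a$, so one of them, say $\Omega_j$,
reduces to $\{a\}$. Then $B_ja=X^*$ by maximality, and (\ref{trace}) applies.

\ps
Suppose first that $x=a$. The sets $A_i^\eps x$ are nonempty, and (\ref{goal}) follows from one
or the other observation, applied to $S=[a,a+d]$.

Suppose now that $x\ne a$. Taking $y=a$ in (\ref{minty}), we get
\[
\sum_i\sigma(A_i^\eps a,x-a)\le\la w,x-a\ra+m\eps<+\infty.
\]
By the second observation, the segments $S_0:=[a,x]$ and $[a,2x-a]$ are qualified.
By the first one, the sets $A_i^\eps x$ and $(A_i)_{S_0}x$ are nonempty, and (\ref{goal}) holds
for $d=\pm(x-a)$, hence for all $d$ parallel to $x-a$.

For any other $d$, take $S=\conv\{a,x,x+d\}$. By (\ref{contains}), each $\Omega_i$ contains the
edge $S_0$. If each $\Omega_i$ also contains a point outside $S_0$, then for small $t>0$ the point
$\frac12(a+x)+td$ lies in the relative interior of all of them. So $S$ is qualified and
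(\ref{goal}) holds. Otherwise, $\Omega_j=S_0$ for some $j$. Then the maximal monotone operator
$B_j$ is contained in the monotone operator $(A_j)_{S_0}$, and the two coincide.
Thus $B_jx$ is nonempty. It is invariant under translations by $(x-a)^\perp$, so
$\sigma(B_jx,d)=+\infty$. By (\ref{trace}), $\sigma(A_j^\eps x,d)=+\infty$,
and (\ref{goal}) holds again.

\ps
(ii) Split the family into two nonempty subfamilies, with extended sums $T'$ and $T''$.
These are maximal by (i), so $T'\esum T''$ is monotone. It contains $T$ by (\ref{ET}), hence
equals $T$. We conclude by induction on $m$.

\ps
(iii) Let $S$ be a triangle with vertex $a$. The point $a$ is regular for $N_S=\partial\delta_S$.
By (ii), $T_S$ is the extended sum of $A_1,\dots,A_m,N_S$, and this is maximal by (i).
\cqfd

No weaker notion of regularity can be used:

\begin{coro}\label{equiv}
For a maximal monotone operator $A$ and a point $a\in X$, the following are equivalent:

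{\rm (a)} $a$ is regular for $A$,

{\rm (b)} $A\esum B$ is maximal for every maximal monotone $B$ for which $a$ is regular,

{\rm (c)} $A\esum\partial f$ is maximal for every proper lsc convex $f$ with $a\in\dom f$.
\end{coro}

\proof
Theorem \ref{main} shows that (a) implies (b), and (c) is a special case of (b).
Taking $f=\delta_S$ in (c) gives (a).
\cqfd

\begin{remark}
{\rm
The variational sum is monotone and contains the extended sum \cite{Gar09}.
So for two operators with a common regular point, the variational sum is maximal as well,
and the two sums coincide.}
\end{remark}

\begin{remark}
{\rm
Corollary \ref{equiv} describes the operators which can be added to every subdifferential.
It does not decide maximality for every individual pair. For instance, $A\esum0=A$ is maximal
when $A$ is an unbounded skew-adjoint operator, although $0$ is not regular for $A$ by
Theorem \ref{linear} below.}
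\end{remark}

\section{Regular points}

We begin with sufficient conditions. Let $V$ be a linear subspace of $X$, not necessarily dense,
with a seminorm $[\,\cdot\,]$ such that $V$ is a reflexive Banach space for the norm
$\|\cdot\|+[\,\cdot\,]$. Let $\Acal:V\to V^*$ be monotone and hemicontinuous, and assume that
for every $x\in V$,
\begin{equation}\label{coercive}
\la\Acal y-\Acal x,y-x\ra/[y-x]\to+\infty\quad\mbox{as }[y-x]\to+\infty.
\end{equation}
We say that a maximal monotone operator $A:X\tos X^*$ is \textit{variational}, with data
$(V,\Acal)$, if every $(y,v)\in A$ satisfies $y\in V$ and $v|_V=\Acal y$.
The standard example is the realization in $L^2$ of a monotone Leray-Lions operator,
with $V=W_0^{1,p}\cap L^2$, $1<p<\infty$, and $[y]=\|\nabla y\|_p$.

\begin{proposition}\label{classes}
Let $A$ be maximal monotone. The following points are regular for $A$:

{\rm (a)} the interior points of $\D(A)$,

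{\rm (b)} the points of $C$, if $A$ is generated by a monotone bifunction $K$ on $C$,

{\rm (c)} the points of $V$, if $A$ is variational with data $(V,\Acal)$.
\end{proposition}

Case (b) covers $A=F+N_C$ with $F:C\to X^*$ monotone and hemicontinuous.
It also covers the saddle operator of a finite function $L$ on a product of closed convex sets
which is convex lsc in the first variable and concave upper semicontinuous in the second:
take $K(x,y)=L(y_1,x_2)-L(x_1,y_2)$.

\medbreak
\proof
Let $S$ be a triangle with a vertex at the given point. Since $A_S$ is monotone, it suffices to
find a maximal monotone operator contained in it. In case (a), take $A+N_S$ and use \cite{Roc70}.
For the other cases, we compare $A$ with convex functions.
Suppose that $g_x$ is proper, lsc and convex on $X$, with
\begin{equation}\label{minorant}
g_x(x)=0\quad\mbox{and}\quad g_x(y)\le\la v,y-x\ra,\quad\forall(y,v)\in A.
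\end{equation}
Then $\partial_\eps g_x(x)\subset A^\eps x$, so by (\ref{HP}),
\begin{equation}\label{compare}
\partial(g_x+\delta_S)(x)\subset A_Sx.
\end{equation}

(b) For $x\in C$, the function $g_x=K(x,\cdot)$ satisfies (\ref{minorant}), because
$\la v,x-y\ra\le K(y,x)\le-K(x,y)$ for $(y,v)\in A$.
So $A_S$ contains the operator generated by the restriction of $K$ to $S\cap C$,
which is maximal by Proposition \ref{finite}(c).

(c) Let $x\in V$ and $R>\|\Acal x\|_{V^*}$. By monotonicity and (\ref{coercive}), there is
$\rho>0$ such that $\la\Acal y-\Acal x,y-x\ra\ge R([y-x]-\rho)^+$ for all $y\in V$. Put
\[
g_x(y):=\la\Acal x,y-x\ra+R([y-x]-\rho)^+\ \mbox{ on }V,\qquad
g_x:=+\infty\ \mbox{ outside }V.
\]
This convex function satisfies (\ref{minorant}). It is lsc on $X$: if $y_k\to y$ in $X$ and
$g_x(y_k)\le\gamma$, then $(y_k)$ is bounded in $V$ by the choice of $R$, so a subsequence
converges weakly to $y$ in $V$, and $g_x(y)\le\gamma$ since $g_x$ is convex and continuous on $V$.
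By (\ref{compare}), $A_S$ contains the operator generated by the monotone bifunction
$\la\Acal x,y-x\ra$ on the compact convex set $S\cap V$. Proposition \ref{finite}(c) applies again.
\cqfd

For variational operators the extended sum can be computed. The result extends (\ref{RT})
from minimization problems to variational inequalities.

\begin{coro}\label{VI}
Let $A_1,\dots,A_m$ be variational with data $(V_i,\Acal_i)$, let $V=\bigcap_iV_i$, and let $f$ be
a proper lsc convex function on $X$ with $V\cap\dom f\ne\emptyset$.
Then $T=\partial f\esum A_1\esum\dots\esum A_m$ is maximal monotone, and $w\in Tx$ if and only if
$x\in V\cap\dom f$ and
\begin{equation}\label{ineqVI}
\la w,y-x\ra\le f(y)-f(x)+\sum_i\la\Acal_ix,y-x\ra,\quad\forall y\in V.
\end{equation}
\end{coro}

\proof
Any $a\in V\cap\dom f$ is a common regular point, so Theorem \ref{main} applies.
For a closed convex set $S\ni a$, let $R(S)$ be the set of pairs $(x,w)$ with
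$x\in S\cap V\cap\dom f$ which satisfy the inequality in (\ref{ineqVI}) for all $y\in S\cap V$.
Applying (\ref{HP}) to $f$, $\delta_S$ and the functions $g_x$ constructed above, we get
$R(S)\subset T_S$. For $S=X$, this is the ``if'' part.

Conversely, let $w\in Tx$, $y\in V$ and $S=\conv\{a,x,y\}$. On the affine hull of $S\cap V$, the
operator $R(S)$ is the sum of a subdifferential and an everywhere defined hemicontinuous monotone
map. It is therefore maximal, and $R(S)=T_S$. Since $w\in Tx\subset T_Sx$, we conclude that
$x\in V\cap\dom f$ and that the inequality holds at $y$.
\cqfd

For linear operators, the variational structure is also necessary.

\begin{theorem}\label{linear}
Let $A:\D(A)\subset X\to X^*$ be linear and maximal monotone, and put
$\|y\|_A:=\|y\|+\la Ay,y\ra^{1/2}$. Then $0$ is regular for $A$ if and only if there is $\kappa$
such that
\begin{equation}\label{sector}
|\la Ay,x\ra|\le\kappa\|y\|_A\|x\|_A,\quad\forall x,y\in\D(A).
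\end{equation}
In this case $A$ is variational.
\end{theorem}

\proof
Assume (\ref{sector}). Let $V$ be the completion of $(\D(A),\|\cdot\|_A)$. It is reflexive, being a
closed subspace of the product of $X$ and a Hilbert space. The form $\la Ay,x\ra$ extends to a
bounded bilinear form $b(y,x)$ on $V$. The natural map $V\to X$ is injective.
Indeed, if $x_k\in\D(A)$ tends to $\xi$ in $V$ and to $0$ in $X$, then
$b(y,\xi)=\lim\la Ay,x_k\ra=0$ for all $y\in\D(A)$; so $b(\xi,\xi)=0$ and $\xi=0$.
Thus $A$ is variational, with $\Acal y=b(y,\cdot)$ and $[y]=b(y,y)^{1/2}$, and $0$ is regular.

Conversely, assume that $0$ is regular. Let $U_0:=\{y\in\D(A):\|y\|_A\le1\}$, and let $U$ be the
closure of $U_0$ in $X$. Fix $x\in U$, $x\ne0$, and put $S=[0,x]$.
For $u\in A^10$ and $y\in U_0$ we have $\la u,y\ra\le\la Ay,y\ra+1\le2$, so $\sigma(A^10,x)\le2$.
By (\ref{trace}), $A_S0\ne X^*$. Since $A_S$ is maximal, its domain contains a point $tx$ with
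$t>0$. Choosing $u\in A^1(tx)$, we get
\[
t\la Ay,x\ra\le\la Ay,y\ra-\la u,y-tx\ra+1\le2+2\|u\|,\quad\forall y\in U_0.
\]
As $U_0$ is symmetric, the functionals $Ay$, $y\in U_0$, are pointwise bounded on $U$.
The set $U$ is closed, bounded, convex and symmetric, so it is the unit ball of a Banach space
continuously embedded in $X$. By the Banach-Steinhaus theorem, these functionals are uniformly
bounded on $U$. This gives (\ref{sector}).
\cqfd

In a Hilbert space, (\ref{sector}) says that $I+A$ is sectorial. Corollary \ref{VI} then identifies
the extended sum of such operators with their form sum \cite[Chapter VI]{Kat66}.

\ps
We turn to operators which have no variational structure but live on a polytope.

\begin{theorem}\label{polytope}
Let $A$ be maximal monotone on $\R^n$, and assume that $\Omega=\overline{\D(A)}$ is a polytope.
All the points of $\Omega$ are regular for $A$ if and only if
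$\Omega\subset\bigcap_{\eps>0}\D(A^\eps)$.
\end{theorem}

\proof
Necessity has already been noted. For sufficiency, let $S$ be a triangle with vertex
$a\in\Omega$, let $C=S\cap\Omega$, and let $(x,w)$ be a Minty pair for $A,N_S$.
By Proposition \ref{criterion}, we have to show that $w\in A_Sx$.
Replacing $A$ by $A-w$, we may assume that $w=0$. We shall use the inclusion
$A^\eps y+N_\Omega^\eta y\subset A^{\eps+\eta}y$, which is immediate from the definitions.

\ps
(i) \textit{We have $x\in C$.} Let $Q$ be either $S$ or $\Omega$, let $\nu\in\R^n$ and
$s=\max_{y\in Q}\la\nu,y-a\ra$. Then $t\nu\in N_Q^{ts}a$ for $t>0$. Fix $u\in A^1a$.
In both cases, (\ref{minty}) gives $\la u+t\nu,x-a\ra\le1+ts$. Letting $t\to\infty$, we get
$\la\nu,x-a\ra\le s$. As $\nu$ is arbitrary, $x\in Q$.

\ps
(ii) Let $G$ be the largest lsc convex function such that $G(y)\le\la v,y-x\ra$ for all
$(y,v)\in A$. Then $u\in A^\eps x$ if and only if $\la u,\cdot-x\ra-\eps\le G$.
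So $G$ is proper and $G(x)\ge0$. The points $y_\lambda=(I+\lambda A)^{-1}x$ satisfy
$G(y_\lambda)\le0$ and tend to $x$ as $\lambda\to0$. Hence $G(x)=0$ and
$A^\eps x=\partial_\eps G(x)$. \textit{We claim that $G\ge0$ on $C$.}

There is a constant $\kappa\ge0$ such that
\begin{equation}\label{lower}
\la v,y-c\ra\ge-\kappa,\quad\forall(y,v)\in A,\ c\in\Omega.
\end{equation}
Indeed, this holds at each vertex $c$ of $\Omega$ since $A^1c\ne\emptyset$, and the left-hand side
is affine in $c$. Suppose that $G(y)<0$ for some $y\in C$. By Carath\'eodory's theorem and
compactness, there are a finite convex combination $y=\sum\theta_iy_i$, with $\theta_i>0$ and
$y_i\in\Omega$, and sequences $(y_{i,k},v_{i,k})\in A$ such that
\[
y_{i,k}\to y_i,\qquad\la v_{i,k},y_{i,k}-x\ra\to\gamma_i\in\R,\qquad
\gamma:=\sum\theta_i\gamma_i<0.
\]
Here (\ref{lower}) allows us to discard the terms whose weights tend to $0$, and shows that the
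remaining ones are bounded. Since $\Omega$ is a polytope, there are $R_k\to\infty$ such that
$y_i+R_k(y_{i,k}-y_i)\in\Omega$. Using these points as $c$ in (\ref{lower}), we get, for large $k$,
\[
\la v_{i,k},y_{i,k}-y_i\ra\le\kappa/(R_k-1)\to0.
\]
Let $\eta>0$, $c_i=\frac12(x+y_i)$ and $u_i\in A^\eta c_i$. Passing to the limit in
$\la u_i,y_{i,k}-c_i\ra\le\la v_{i,k},y_{i,k}-c_i\ra+\eta$ yields
\begin{equation}\label{upper}
\la u_i,c_i-x\ra\le\gamma_i/2+\eta.
\end{equation}
Next, let $0<t<1/2$ with $t^2\le\eta$, let $x_t=x+t(y-x)\in C$, and pick $u\in A^{t^2}x_t$.
By (\ref{minty}), $\la u,y-x\ra\ge-t$. By (\ref{BS}), $\la u_i-u,c_i-x_t\ra\ge-4\eta$. Therefore
\[
\sum\theta_i\la u_i,c_i-x_t\ra\ge(1/2-t)\la u,y-x\ra-4\eta\ge-t-4\eta.
\]
Letting $t\to0$ and using (\ref{upper}), we find $\gamma\ge-10\eta$.
This is false for small $\eta$, and the claim is proved.

\ps
(iii) It remains to check that $\sigma(A^\eps x,d)+\sigma(N_S^\eps x,d)\ge0$ for all $d$ and all
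$\eps>0$. If $x+td\in C$ for some $t>0$, then $G\ge0$ on $x+\R_+d$ by (ii) and convexity,
and both terms are nonnegative by (\ref{support}). Otherwise, the open half-line
$\{x+td:t>0\}$ misses $S$ or misses $\Omega$. By (\ref{support}), $\sigma(N_S^\eps x,d)=+\infty$ in
the first case. In the second, $\sigma(N_\Omega^{\eps/2}x,d)=+\infty$, hence
$\sigma(A^\eps x,d)=+\infty$.
\cqfd

Let $\omega:{]0,+\infty[}\to{]0,+\infty[}$ be nonincreasing. We say that a maximal monotone
operator $A$ on $\R^n$ has \textit{growth $\omega$} if $\Omega=\overline{\D(A)}$ is a polytope with
nonempty interior and, for some constant $\kappa>0$,
\[
\dist(0,Ax)\le\kappa\,\omega(\dist(x,\partial\Omega))
\quad\mbox{for all $x$ in the interior of }\Omega.
\]

\begin{theorem}\label{growth}
The following are equivalent:

{\rm (a)} $\omega$ satisfies {\rm(\ref{dini})},

{\rm (b)} for every operator $A$ with growth $\omega$, all the points of $\overline{\D(A)}$ are
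regular,

{\rm (c)} for every operator $A$ on $\R^2$ with growth $\omega$ and every line $L$ meeting
$\D(A)$, the operator $A\esum N_L$ is maximal.
\end{theorem}

\proof
Since $\omega$ is monotone, (\ref{dini}) is equivalent to
$\sum_j(2^{-j}\omega(\rho2^{-j}))^{1/2}<\infty$, for any fixed $\rho>0$.

\ps
(a)$\Rightarrow$(b). Let $\Omega$ have diameter $R$ and contain the ball of center $o$ and radius
$\rho$. For $x\in\Omega$ and $j\ge0$, the point $x+2^{-j}(o-x)$ is within $2^{-j}R$ of $x$ and at
distance at least $\rho2^{-j}$ from $\partial\Omega$. Choose
\[
u_j(x)\in A(x+2^{-j}(o-x))\quad\mbox{with}\quad
\|u_j(x)\|\le W_j:=\kappa\,\omega(\rho2^{-j}).
\]
Put $\beta_j:=(4R\,2^{-j}W_{j+1})^{1/2}$. Then $s_J:=\sum_{j\ge J}\beta_j$ is finite and tends to
$0$. The monotonicity of $A$ gives
\begin{equation}\label{onestep}
\la u_{j+1}(x')-u_j(x),x'-x\ra\ge-\beta_j^2,\quad\forall x,x'\in\Omega.
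\end{equation}
By Theorem \ref{polytope}, it suffices to show that
\begin{equation}\label{chain}
u_J(x)\in A^{2s_J^2}x,\quad\forall x\in\Omega,\ J\ge0.
\end{equation}
Let $(y,v)\in A$. For $j\ge J$, put $z_j=x+t_j(y-x)$, where $t_J=0$ and
$t_{j+1}-t_j=\beta_j/(2s_J)$; thus $t_j\le1/2$.
By (\ref{onestep}), $\la u_{j+1}(z_{j+1})-u_j(z_j),y-x\ra\ge-2s_J\beta_j$. Summing, we obtain
\[
\la u_j(z_j)-u_J(x),y-x\ra\ge-2s_J^2,\quad\forall j\ge J.
\]
On the other hand, the monotonicity of $A$ gives
\[
(1-t_j)\la v-u_j(z_j),y-x\ra\ge-(\|v\|+W_j)2^{-j}R,
\]
and the right-hand side tends to $0$ because $\beta_j\to0$.
Hence $\la v-u_J(x),y-x\ra\ge-2s_J^2$, which is (\ref{chain}).

\ps
(b)$\Rightarrow$(c) follows from Corollary \ref{equiv}.

\ps
(c)$\Rightarrow$(a). Suppose that (\ref{dini}) fails. Put $\omega_j=\omega(2^{-j})$ and, for
$j\ge1$, $\alpha_j=\omega_j-\omega_{j-1}$. Since
$\sqrt{\omega_j}\le\sqrt{\omega_0}+\sum_{i\le j}\sqrt{\alpha_i}$, the series
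$\sum(2^{-j}\alpha_j)^{1/2}$ diverges. So does $\sum b_j$, where
$b_j=\min\{1,(2^{-j}\alpha_j)^{1/2}\}$.
Let $\mu$ be the continuous function on $]0,1]$ which vanishes on $[1/2,1]$ and has slope
$-4^jb_j^2$ on $[2^{-j-1},2^{-j}]$ for $j\ge1$. On this interval,
$\mu\le\sum_{i\le j}2^{i-1}b_i^2\le\min\{\omega_j,2^j\}$. Thus
\[
\mu(q)\le\omega(q),\qquad q\mu(q)\le1,\qquad
\int_0^1|\mu'|^{1/2}=\frac12\sum b_j=\infty.
\]
Set $\nu:=\mu/(1+q\mu)$. Then $-\nu'=(|\mu'|+\mu^2)/(1+q\mu)^2$, so $r:=(-\nu')^{1/2}$ satisfies
$r\ge\nu$ and $r\ge\frac12|\mu'|^{1/2}$. The function $\theta(q):=\sin\int_q^1r$ satisfies
$|\theta'|\le r$ and takes both values $\pm1$ arbitrarily close to $0$. Define
\[
M(p,q):=\big((4+\theta(q))\,p,\ -\nu(q)\,p^2\big),\quad|p|\le1,\ 0<q\le1.
\]
This map is continuous and piecewise $C^1$. It is monotone, because the quadratic form of its
derivative is
\[
(4+\theta)h^2+p(\theta'-2\nu)hk+p^2r^2k^2\ge3h^2-3|h|\,|prk|+(prk)^2\ge0.
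\]
Let $\Omega=[-1,1]\times[0,1]$, and let $A$ be the sum of $N_\Omega$ and a maximal monotone
extension of $M$. Then $A$ is maximal monotone by Proposition \ref{finite}(b).
It has growth $\omega$, since $\|M(p,q)\|\le5+\omega(q)$. Since $M(0,q)=0$ and the graph of $A$ is
closed, $0\in A0$. So the line $L=\R\times\{0\}$ meets $\D(A)$.

Let $|p|<1$ and $(u_1,u_2)\in A^\eps(p,0)$. Test this against $M(p',q)$, drop the nonpositive term
$-q\nu(q)p'^2$, and let $q\to0$ along points where $\theta(q)=\pm1$. We get
$((4\pm1)p'-u_1)(p'-p)\ge-\eps$. As $N_L^\eps=N_L$, every $(w_1,w_2)\in A_L(p,0)$ satisfies
\[
((4\pm1)p'-w_1)(p'-p)\ge0,\quad\forall p'\in[-1,1].
\]
This forces $w_1=3p=5p$, that is, $p=w_1=0$. So $0$ is an isolated point of $\D(A_L)$, while
$A_L0\ne\R^2$. By Proposition \ref{finite}(a), $A_L$ is not maximal.
\cqfd

\begin{remark}
{\rm
If $\omega(t)=t^{-1}|\log t|^{-\beta}$ near $0$, condition (\ref{dini}) reads $\beta>2$.
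For a subdifferential $\partial f$ with this growth, $\beta>1$ is enough, since $f$ is then finite
on the whole polytope. The threshold is thus strictly more demanding for general monotone
operators.}
\end{remark}

\begin{remark}
{\rm
The example treated in \cite{LN13} is the subdifferential of $-\sqrt x$, which blows up like
$\omega(t)=t^{-1/2}$. Let $B$ be any operator with this growth, and let $C$ be any nonempty closed
convex subset of $\overline{\D(B)}$. Then $N_C\esum B$ is maximal.
Moreover, $s_J^2$ is of order $2^{-J/2}$ and $W_J$ of order $2^{J/2}$, so (\ref{chain}) gives
explicit elements of $B^\eps x$ of norm $O(1/\eps)$, uniformly in $x\in C$.
The domain assumption of \cite{LN13} therefore holds too, and so does its Assumption (H1) when
these elements are used in the forward steps. We make no claim about its Assumption (H2).}
\end{remark}

\begin{ex}\label{excyclic}
{\rm
\textit{Cyclic monotonicity of finite order does not imply regularity.}
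Fix $n\ge2$. For $\kappa>0$, let $A$ be the closure of the graph of the map
$(p,q)\mapsto(\kappa p,-p^2/q)$ on $\R\times{]0,+\infty[}$.
It contains the pairs $((0,0),(0,s))$, $s\le0$. Solving first for $p$ and then for $q$,
one sees that $I+A$ is onto.

For points $y_i=(p_i,q_i)$ with $q_i>0$, images $v_i$ and $y_{n+1}=y_1$, the inequality of the
arithmetic and geometric means gives
\[
\sum_{i=1}^n\la v_i,y_{i+1}-y_i\ra\le-\frac\kappa2\sum_{i=1}^n(p_{i+1}-p_i)^2+\Phi,
\qquad\Phi:=\sum_{i=1}^np_i^2-n|p_1\cdots p_n|^{2/n}.
\]
The function $\Phi$ is continuous, nonnegative and homogeneous of degree $2$.
It vanishes at $\pm(1,\dots,1)$ and is smooth near these points.
By compactness of the unit sphere, it is bounded by a multiple of $\sum(p_{i+1}-p_i)^2$.
So for large $\kappa$ the left-hand side is nonpositive: $A$ is $n$-cyclically monotone,
and it is maximal monotone by Minty's theorem.

Let $L=\R\times\{0\}$, which contains $0\in\D(A)$. Arguing as in the last proof, we find that
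every $(w_1,w_2)\in A_L(p,0)$ satisfies $(\kappa p'-w_1)(p'-p)\ge p'^2$ for all $p'\in\R$.
This gives $p=0$ and then $w_1=0$. Hence $A\esum N_L=\{0\}\times L^\perp$, which is not maximal.}
\end{ex}

\begin{ex}\label{excone}
{\rm
\textit{Segments do not suffice in the definition of regularity, and Theorem {\rm\ref{polytope}}
fails for general compact convex sets.}
In $\R^3$, let $d_0=(1,0,0)$, let $d_k=(1,1/k,1/k^2)$ for $k\ge1$, and let $\Omega$ be the compact
set $\conv\{0,d_0,d_1,\dots\}$. Denote by $\tau(y)$ the first coordinate of $y$.
For $t\ge0$ and $x,y\in\Omega$, put
\[
\varphi_t(y):=\inf\Big\{\beta_0+t\sum_{k\ge1}k\beta_k:
y=\sum_{k\ge0}\beta_kd_k,\ \beta_k\ge0\Big\},
\qquad K(x,y):=\varphi_{\tau(x)}(y)-\varphi_{\tau(y)}(x),
\]
the sums being finite. The function $\varphi_t(y)$ is finite, convex in $y$, and concave and upper
semicontinuous in $t$. For $t>0$ it is lsc in $y$: by Carath\'eodory's theorem four terms suffice,
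and along a sequence of bounded cost, a coefficient whose index tends to infinity tends to $0$.
So $K$ is skew-symmetric, and $K(x,\cdot)$ is convex for all $x$ and lsc for $x\ne0$.

Let $Ax=\partial K(x,\cdot)(x)$ for $x\in\Omega$, with $K(x,\cdot)=+\infty$ outside $\Omega$.
This monotone operator is maximal. Indeed, let $z\in\R^3$ and $0<\eta<1$.
Proposition \ref{finite}(c) provides $x_\eta$ in $\Omega_\eta=\{y\in\Omega:\tau(y)\ge\eta\}$ such
that $K(x_\eta,y)\ge\la z-x_\eta,y-x_\eta\ra$ for all $y\in\Omega_\eta$.
By upper semicontinuity, a cluster point $x$ of $(x_\eta)$ as $\eta\to0$ satisfies the same
inequality for all $y\in\Omega\setminus\{0\}$, and by convexity for $y=0$ as well.
So $z\in x+Ax$.

Since $K(0,\cdot)=\varphi_0\ge0$, we have $0\in A0$. Thus (\ref{minorant}) holds with
$g_0=\delta_\Omega$, and with $g_x=K(x,\cdot)$ for $x\ne0$.
In particular, $\overline{\D(A)}=\Omega\subset\bigcap_{\eps>0}\D(A^\eps)$.
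Each $d_k$ spans an extreme ray, so $\varphi_t(sd_k)=stk$ for $k\ge1$, and $K$ vanishes on
$[0,d_k]\times[0,d_k]$.

Let $a=d_1$ and let $S$ be a segment starting at $a$. If $0\notin S$, then $A_S$ is maximal by
(\ref{compare}) and Proposition \ref{finite}(c). If $0\in S$, then $S\cap\Omega=[0,d_1]$, and
(\ref{compare}) gives $A_S\supset N_{[0,d_1]}$. So $A_S$ is maximal for every such segment.

Now let $S=\conv\{a,0,d_0\}$. This is a face of $\Omega$, on which
$\varphi_t(\beta_0d_0+\beta_1d_1)=\beta_0+t\beta_1$. By (\ref{compare}),
$(1,s-1,0)\in A_S(sd_0)$ for $0<s\le1$. If $A_S$ were maximal, its graph would be closed,
so $(1,-1,0)\in A_S0$, and (\ref{trace}) would give $\sigma(A^\eps0,d_0)\ge1$ for all $\eps>0$.
But $0\in A_{[0,d_k]}d_k$ for $k\ge1$, by (\ref{compare}). The second part of (\ref{trace}) then
shows that $\la u,d_k\ra\le2\eps$ for all $u\in A^\eps0$. Letting $k\to\infty$, we get
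$\sigma(A^\eps0,d_0)\le2\eps$. Hence $A_S$ is not maximal, and $a$ is not regular for $A$.}
\end{ex}

\end{document}
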